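# Chance-Constrained Trajectory Planning from One Stationary Gaussian Stream, Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trajectory planning among polyhedral obstacles whose uncertain faces are learned online. We assume only that the samples and the face coefficient to be predicted form a stationary Gaussian sequence in $\mathbb R^n$, with unknown mean and arbitrary unknown autocovariance. The sample moments then need not be close to the true ones. We prove that the ellipsoid they define nevertheless contains the coefficient with probability $1-\epsilon$. A radius of order $n+\sqrt{\ln(1/\epsilon)}$ suffices once the number of samples is of order $n^2+\ln(1/\epsilon)$, and for $n\ge2$ both terms of the radius are necessary. With exponential forgetting and order $(n+\ln(1/\epsilon))^2$ samples, the radius drops to order $\sqrt n+\sqrt{\ln(1/\epsilon)}$, as for known moments. For linear dynamics, these bounds give a mixed-integer second-order cone program whose feasible trajectories are all safe with the prescribed probability.

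## I. INTRODUCTION

A robot that moves among uncertain obstacles must decide how much clearance to keep. Chance constraints make this decision by bounding the probability of collision. For linear dynamics and polyhedral obstacles with known Gaussian laws, binary variables [1] and Boole's inequality [2] turn them into a mixed-integer convex program.

In practice the law is learned from data. Lefkopoulos and Kamgarpour [3], [4] estimated the moments of each Gaussian face and enlarged the clearance by confidence bounds on the estimates, building on [5]. Scenario methods instead impose the constraints on real [6] or simulated [7] samples. These guarantees rest on independent samples. Measurements collected online are successive values of one signal, and the value to be predicted is often strongly correlated with the latest of them.

Several approaches allow dependence. Split conformal prediction loses an amount of coverage that is controlled by mixing or related dependence coefficients [8]–[10]. Those coefficients are rarely known, and a finite prediction set requires the risk to be at least the reciprocal of the sample size, roughly. Adaptive conformal inference [11] controls the long-run frequency of errors, but may return unbounded sets. Identification without mixing [12] relies on a correctly specified linear model. The Student and Hotelling statistics are known to tolerate certain non-identical laws, but those results keep independence or a sign symmetry [13], [14].

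We show that, for stationary Gaussian data, no assumption on the dependence is needed. The sequence may have long memory, may be periodic, and need not be ergodic. We do not try to bound the estimation error of the moments. We bound the distance of the next value from the sample mean, measured in the metric of the sample covariance. With $m$ samples in dimension $n$, our results are as follows.

- For ordinary sample moments and $m>2n+4$, we give an explicit valid radius (Theorem 1(a)). When $n^2\ll\ln(1/\epsilon)\ll m$, it is $(1+o(1))\sqrt{2\ln(1/\epsilon)}$, the value for known moments.
- Dependence has a price in the dimension. Ordinary sample moments need a radius of at least $n$, where independent data need order $\sqrt n$ (Theorem 2(a)).
- Exponential forgetting restores the order $\sqrt n$, given order $(n+\ln(1/\epsilon))^2$ samples (Theorem 1(b)). For any fixed weights, a radius polynomial in $n$ requires order $n^2/\ln^2n$ samples (Theorem 2(b)).
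- The bounds hold in all directions at once. They therefore cover plans chosen from the same data, including replanning over an unbounded time span (Theorem 3).

To our knowledge, no earlier finite-sample bound for this ellipsoid is uniform over all stationary Gaussian sequences. The proof combines the monotonicity of prediction errors, extremal inequalities for exponential sums, and hypercontractivity. We credit these tools where they are used.

*Notation.* The symbols $\bigwedge$ and $\bigvee$ stand for AND and OR. We write $\Psi$ for the standard normal distribution function, $\|\cdot\|$ for the Euclidean norm, and $x_+=\max\{x,0\}$. A Gaussian sequence $(d_k)$ is *stationary* if its mean is constant and $\operatorname{Cov}(d_k,d_l)$ depends only on $k-l$.

## II. PROBLEM STATEMENT

### A. Planning from a data stream

We use the model of [3]. The state obeys $x_{t+1}=A_tx_t+B_tu_t$ from a given $x_0$. The inputs lie in a compact polyhedron $\mathcal U$, and the cost $J(x_0,\mathbf u)$ over the horizon $N$ is convex. Obstacle $j\le N_o$ has $F_j$ faces, and its face $i$ has a random coefficient $d^t_{ij}\in\mathbb R^n$ at time $t$. With $\tilde x=[x^\top\ 1]^\top$, a trajectory is *safe* if

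$$\bigwedge_{t=1}^N\bigwedge_{j=1}^{N_o}\bigvee_{i=1}^{F_j}\ (d^t_{ij})^\top\tilde x_t\ge0. \tag{1}$$

If the faces involve only the position, the other coordinates are dropped from $\tilde x$. We seek a plan, computed from data, that satisfies (1) with probability at least $1-\epsilon$. Where possible we omit the indices $t,i,j$.

**Assumption 1.** For each coefficient $d$ we have samples $d_1,\dots,d_m$. With $d_{m+1}:=d$, the sequence $d_1,\dots,d_{m+1}$ is stationary Gaussian.

The mean and all covariances are unknown, and the covariances may be singular. Nothing is assumed about the relation between different faces or times. Independent samples are a special case.

The assumption also holds when a single stationary Gaussian stream $(o_k)$ has been observed up to time $0$. To predict $o_t$, take $d_k=o_{t(k-m)}$. For a moving obstacle, one may apply it to the errors of a forecast, provided these are stationary Gaussian, and add the forecast to the estimated mean.

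### B. Reformulation through a prediction ellipsoid

Fix a forgetting factor $\lambda\in(0,1]$. Put $w_k=\lambda^{m+1-k}$ and $W_t=\sum_{k\le t}w_k$, and define

$$\hat\mu=\frac1{W_m}\sum_{k=1}^m w_kd_k,\qquad \hat\Sigma=\frac1{W_m}\sum_{k=1}^m w_k(d_k-\hat\mu)(d_k-\hat\mu)^\top. \tag{2}$$

The choice $\lambda=1$ gives the ordinary sample moments. We consider the program

$$\begin{aligned}\min_{\mathbf u,z}\quad&J(x_0,\mathbf u)\\ \text{s.t.}\quad&x_{t+1}=A_tx_t+B_tu_t,\quad u_t\in\mathcal U,\\&\kappa^t_{ij}\,\|(\hat\Sigma^t_{ij})^{1/2}\tilde x_t\|\le(\hat\mu^t_{ij})^\top\tilde x_t+Mz^t_{ij},\\&\textstyle\sum_i z^t_{ij}<F_j,\quad z^t_{ij}\in\{0,1\},\end{aligned}\tag{3}$$

where $M$ is a large constant. This is a mixed-integer second-order cone program, and its size does not depend on $m$. It remains to choose the radii $\kappa$.

Confidence bounds on the moments, as in [3], do not serve this purpose. Add one common Gaussian offset to all terms of an independent sequence. Assumption 1 still holds and $\hat\Sigma$ is unchanged, but the error of $\hat\mu$ grows without bound with the variance of the offset. We therefore work directly with the *miss event*

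$$\mathcal M_\kappa=\big\{\exists a\in\mathbb R^n:\ |a^\top(d-\hat\mu)|>\kappa\|\hat\Sigma^{1/2}a\|\big\}. \tag{4}$$

For $\hat\Sigma\succ0$, this is the event $(d-\hat\mu)^\top\hat\Sigma^{-1}(d-\hat\mu)>\kappa^2$. Its probability is taken jointly over the samples and $d$.

## III. DEPENDENCE ROBUST APPROACH

The event $\mathcal M_\kappa$ is an open subset of the sample space. Add independent white noise to the sequence and let its variance tend to zero. By Fatou's lemma, it suffices to prove upper bounds on $\Pr(\mathcal M_\kappa)$ when $(d_1,\dots,d_{m+1})$ has a nonsingular covariance matrix. We assume this in Sections III-A and III-B.

### A. Determinant inequalities in one direction

Let $Y_1,\dots,Y_{m+1}$ be a real stationary Gaussian sequence with nonsingular covariance. Let $\bar Y_t$ be the weighted mean of its first $t$ terms. For $t\ge2$ define

$$R_t=\Big(\frac{w_tW_{t-1}}{W_t}\Big)^{1/2}(Y_t-\bar Y_{t-1}),\qquad Q_t=\sum_{k=2}^tR_k^2=\sum_{k=1}^tw_k(Y_k-\bar Y_t)^2. \tag{5}$$

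The last equality is the usual recursion for a weighted variance. The $R_t$ have mean zero. Let $\Gamma_t$ be the covariance matrix of $(R_2,\dots,R_t)$. Put $D_1=1$, $Q_1=\nu_1=0$, and

$$D_t(s)=\det(I+s\Gamma_t),\qquad v_t(s)=\frac{D_t(s)}{D_{t-1}(s)}-1,\qquad \nu_t(s)=\frac{sD_t'(s)}{D_t(s)}.$$

We think of $v_t$ as a prediction error and of $\nu_t$ as an effective dimension.

**Lemma 1.** Let $2\le t\le m+1$ and $s>0$.

(i) The function $v_t$ is concave, increasing and unbounded, with $v_t(0)=0$. Moreover, $\nu_t(s)\le\nu_{t-1}(s)+1$.

(ii) For $\theta<s/v_t(s)$,
$$\mathbb E\exp\big(\tfrac\theta2R_t^2-\tfrac s2Q_{t-1}\big)=D_{t-1}(s)^{-1/2}\big(1-\theta v_t(s)/s\big)^{-1/2}.$$

(iii) The map $x\mapsto D_t(xs)/D_t(s)$ is the generating function of a sum $K$ of independent Bernoulli variables with $\mathbb EK=\nu_t(s)$. In particular, it is at least $x^{\nu_t(s)}$ for $x>0$.

(iv) If $\lambda=1$, then $f_t(s):=\frac t{t-1}(1+v_t(s))$ is nonincreasing in $t$.

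*Proof.* The Schur complement formula gives

$$1+v_t(s)=\min\{b^\top(I+s\Gamma_t)b:\ b=(b_2,\dots,b_t),\ b_t=1\}. \tag{6}$$

Since $\Gamma_t\succ0$, this proves the first part of (i). The second follows from $\nu_t-\nu_{t-1}=sv_t'/(1+v_t)$ and $sv_t'\le v_t$.

We have $\mathbb Ee^{-sQ_t/2}=D_t(s)^{-1/2}$. After reweighting by $e^{-sQ_{t-1}/2}$, the variable $R_t$ is centered Gaussian with some variance $\sigma^2$. The left side of (ii) is thus $D_{t-1}(s)^{-1/2}(1-\theta\sigma^2)^{-1/2}$. Taking $\theta=-s$ shows that $\sigma^2=v_t(s)/s$.

If $g_i$ are the eigenvalues of $\Gamma_t$, the ratio in (iii) equals $\prod_i(1-p_i+p_ix)$ with $p_i=sg_i/(1+sg_i)$. The lower bound is Jensen's inequality.

For $\lambda=1$, the coefficient vectors of $R_2,\dots,R_t$ form an orthonormal basis of the zero-sum vectors in $\mathbb R^t$. Only $R_t$ involves $Y_t$, with coefficient $\sqrt{(t-1)/t}$. Hence (6) becomes

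$$f_t(s)=\min\Big\{\|c\|^2+s\operatorname{Var}\sum_{k\le t}c_kY_k:\ \sum_kc_k=0,\ c_t=1\Big\}.$$

Prepending a zero to $c$ gives an admissible vector for $t+1$. By stationarity its value is unchanged, which proves (iv). ∎

Part (iv) is the classical monotonicity of prediction errors [15]. The next lemma is a discrete form of inequalities in [16]. Its first part follows the construction of Halász, Kós and Denisov described there. It uses a theorem of Lachance, Saff and Varga [17]: for each $q\ge1$ there is a polynomial $H_q$ of degree at most $q$ with

$$H_q(0)=1,\qquad H_q(1)=0,\qquad \max_{|u|=1}|H_q(u)|=\Big(\cos\frac\pi{2(q+1)}\Big)^{-(q+1)}.$$

**Lemma 2.** Let $y_k=\sum_{j=1}^pc_j\omega_j^k$, where the $c_j$ are complex and the $\omega_j$ are distinct points of the unit circle. Then

$$\sum_{k=1}^{t-1}w_k|y_k|^2\ \ge\ \psi(p)\sum_{k=1}^tw_k|y_k|^2 \tag{7}$$

holds in each of the following cases:

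(a) $\lambda=1$, $t\ge2$, and $\psi(p)=(1-p^2/t^2)_+^{\pi^2t/4}$;

(b) $\frac12\le\lambda<1$, $t=m+1$, and $\psi(p)=\lambda^p-\frac29\,10^p\lambda^{(m+1)/2}$.

*Proof.* (a) We may assume $p<t$. Let $q=\lfloor(t-1)/p\rfloor$, so that $1/(q+1)\le p/t$. The polynomial $\sum_ib_iu^i=\prod_jH_q(\omega_ju)$ has degree below $t$, satisfies $b_0=1$, and vanishes at every $\omega_j^{-1}$. Hence $\sum_ib_iy_{t-i}=0$. By Cauchy–Schwarz, (7) holds with the constant $\|b\|^{-2}$.

The function $-x^{-1}\ln\cos(\pi x/2)$ increases on $(0,1)$. Parseval's identity therefore gives

$$\|b\|^{-2}\ge\Big(\cos\frac\pi{2(q+1)}\Big)^{2p(q+1)}\ge\Big(\cos\frac{\pi p}{2t}\Big)^{2t}.$$

Finally, Bernoulli's inequality gives $\cos(\pi x/2)=\prod_{j\ge1}\big(1-x^2/(2j-1)^2\big)\ge(1-x^2)^{\pi^2/8}$ for $0\le x<1$.

(b) Put $\varphi_l=\lambda^{l/2}y_{m+1-l}$ for all $l\ge0$, and normalize so that $\sum_l|\varphi_l|^2=1$. The series $\sum_l\varphi_lu^l$ lies in the span of the functions $1/(1-\zeta_ju)$, where $\zeta_j=\sqrt\lambda/\omega_j$. On the unit circle, this span has the orthonormal Takenaka–Malmquist basis

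$$\phi_j(u)=\frac{\sqrt{1-\lambda}}{1-\zeta_ju}\prod_{i<j}\frac{u-\bar\zeta_i}{1-\zeta_iu},\qquad j=1,\dots,p.$$

Thus $|\varphi_0|^2\le\sum_j|\phi_j(0)|^2=1-\lambda^p$.

On the circle $|u|=\lambda^{-1/4}$, the first factor of $\phi_j$ has mean square $1+\sqrt\lambda\le2$. Each other factor has modulus at most $\lambda^{-1/4}+1+\lambda^{1/4}<\sqrt{10}$. Cauchy–Schwarz and Parseval's identity give

$$\sum_{l\ge0}\lambda^{-l/2}|\varphi_l|^2\le2\sum_{j=1}^p10^{j-1}\le\tfrac29\,10^p.$$

It follows that $\sum_{l>m}|\varphi_l|^2\le\frac29 10^p\lambda^{(m+1)/2}$, and so $\sum_{l=1}^m|\varphi_l|^2\ge\psi(p)$. Since $\sum_{l=0}^m|\varphi_l|^2\le1$, we obtain (7). ∎

We now pass from sums of $p$ frequencies to arbitrary spectra. A related passage, from sparse signals to ridge leverage scores, appears in [18]. Ours uses the expansion that underlies determinantal point processes [19].

**Lemma 3.** Let $s>0$.

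(a) If $\lambda=1$ and $2\le t\le m+1$, then $1/f_t(s)\ge\big(1-(\nu_t(s)+\frac32)^2/t^2\big)_+^{\pi^2t/4}$.

(b) If $\frac12\le\lambda<1$ and $\nu=\nu_{m+1}(s)$, then $1/(1+v_{m+1}(s))\ge\lambda^\nu-4\lambda^{m/2}e^{9\nu}$.

*Proof.* By Carathéodory's theorem [15, Ch. 4], we can write $\operatorname{Cov}(Y_k,Y_l)=\sum_jc_j\omega_j^{k-l}$ for $k,l\le m+1$. Here the sum is finite, $c_j>0$, and the $\omega_j$ are distinct points of the unit circle. Hence $\Gamma_t=VV^*$, where column $j$ of $V$ is obtained by applying the linear maps $R_2,\dots,R_t$ to the sequence $(\sqrt{c_j}\,\omega_j^k)_k$. A column with $\omega_j=1$ vanishes, and we discard it.

For a set $\mathcal J$ of the remaining indices, let $G_{t,\mathcal J}$ be the Gram matrix of the corresponding sequences together with the constant sequence $1$. The inner product is $\sum_{k\le t}w_k\bar y_ky_k'$. By (5), $V^*V$ is the Gram matrix of the centered sequences. Its principal minor on $\mathcal J$ is therefore $\det G_{t,\mathcal J}/W_t$. Expanding $\det(I+sV^*V)$ in principal minors gives

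$$W_tD_t(s)=\sum_{\mathcal J}s^{|\mathcal J|}\det G_{t,\mathcal J}. \tag{8}$$

The difference $G_{t,\mathcal J}-G_{t-1,\mathcal J}$ is positive semidefinite of rank one. Lemma 2 gives $G_{t-1,\mathcal J}\succeq\psi(|\mathcal J|+1)G_{t,\mathcal J}$. At most one generalized eigenvalue of this pair differs from $1$, so

$$\det G_{t-1,\mathcal J}\ge\psi(|\mathcal J|+1)\det G_{t,\mathcal J}.$$

If $G_{t,\mathcal J}$ is singular, both sides vanish.

Choose $\mathcal J$ with probability proportional to its term in (8). Then $|\mathcal J|$ has the law of $K$ in Lemma 1(iii), and

$$\frac1{1+v_t(s)}\ge\frac{W_t}{W_{t-1}}\,\mathbb E\psi(K+1).$$

In case (a), $\psi(p)$ is a convex nonincreasing function of $p^2$. Also $\mathbb E(K+1)^2\le(\nu_t+1)^2+\nu_t\le(\nu_t+\frac32)^2$, so Jensen's inequality applies. In case (b), we may assume that the claimed bound is positive. It follows from $W_{m+1}/W_m\ge1/\lambda$, $\mathbb E\lambda^K\ge\lambda^\nu$, $\mathbb E10^K\le e^{9\nu}$ and $\frac{20}9\lambda^{-1/2}\le4$. ∎

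The key step is that a large prediction error forces the determinant to grow. We say that *property* $G(\xi,s_0,\Lambda)$ holds if every sequence $Y$ as above satisfies

$$s\ge s_0\ \text{ and }\ \ln(1+v_{m+1}(s))\ge\xi\quad\Longrightarrow\quad\ln\frac{D_m(s)}{D_m(1)}\ge\Lambda.$$

**Lemma 4.** Let $\xi>0$.

(a) Let $\lambda=1$ and $\Delta=2\xi+\pi\sqrt{m\xi}$. Then $G\big(\xi,\ e^\Delta,\ (m-1)\xi-\frac32\Delta\big)$ holds.

(b) Let $\lambda=e^{-\gamma}\in[\frac12,1)$ and $\gamma m\ge20\xi/\gamma+2\ln(8/\gamma)$. Then $G\big(\xi,\ s_0,\ \frac\xi\gamma(1-1/s_0)-2\ln s_0\big)$ holds for every $s_0\ge1$.

*Proof.* Fix $s$ satisfying the premise of the property.

(a) Let $t_0$ be the largest $t\in\{2,\dots,m\}$ with $\ln f_t(1)\ge\xi t/m$, and let $t_0=1$ if there is none. Put $\nu=\nu_{t_0}(1)$ and $y=4\xi/(\pi^2m)$. If $t_0\ge2$, Lemma 3(a) gives

$$(\nu+\tfrac32)^2\ge t_0^2(1-e^{-y})\ge t_0^2\,\frac y{1+y}.$$

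Since $\Delta\ge2\xi\sqrt{1+1/y}$, we obtain $(\nu+\frac32)\Delta\ge2\xi t_0$. This also holds for $t_0=1$. By Lemma 1(iii),

$$\ln\frac{D_{t_0}(s)}{D_{t_0}(1)}\ge\nu\Delta\ge2\xi t_0-\tfrac32\Delta. \tag{9}$$

For $t_0<t\le m$, Lemma 1(iv) gives $\ln f_t(s)\ge\ln f_{m+1}(s)\ge\xi$. It also gives $\ln f_t(1)\le\ln f_{t_0+1}(1)<\xi(t_0+1)/m$. Therefore

$$\sum_{t=t_0+1}^m\ln\frac{f_t(s)}{f_t(1)}\ge\xi\,\frac{(m-t_0)(m-t_0-1)}m\ge\xi(m-2t_0-1). \tag{10}$$

The left sides of (9) and (10) add up to $\ln(D_m(s)/D_m(1))$, and the terms in $t_0$ on the right cancel.

(b) Let $x\in(0,1]$ and $\nu=\nu_{m+1}(xs)$. By concavity of $v_{m+1}$ and of the logarithm, $\ln(1+v_{m+1}(xs))\ge x\xi$. We claim that $\nu+1\ge x\xi/\gamma$.

This is clear if $\nu\ge\xi/\gamma$. Otherwise, the condition on $m$ gives

$$4\lambda^{m/2}e^{9\nu}\le\tfrac\gamma2e^{-\nu}\le\tfrac\gamma2\lambda^\nu.$$

Lemma 3(b) then yields $e^{-x\xi}\ge(1-\gamma/2)\lambda^\nu\ge\lambda^{\nu+1}$, which is the claim. By Lemma 1(i), $\nu_m(xs)\ge x\xi/\gamma-2$. Since $s/s_0\ge1$,

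$$\ln\frac{D_m(s)}{D_m(1)}\ge\int_{1/s_0}^1\nu_m(xs)\,\frac{dx}x\ge\frac\xi\gamma\Big(1-\frac1{s_0}\Big)-2\ln s_0.\qquad∎$$

### B. From one direction to all directions

A fixed net of directions does not suffice, because $\hat\Sigma$ may be arbitrarily ill-conditioned in random directions. We instead draw a random direction from the geometry of $\hat\Sigma$ itself, in the spirit of the method of mixtures [20]. Conditioning on this direction biases the data, but only by a polynomial weight.

We use Gaussian hypercontractivity [21, Ch. 5]. A polynomial $P$ of degree at most $n$ in a Gaussian vector satisfies $\|P\|_{L^q}\le(q-1)^{n/2}\|P\|_{L^2}$ for $q\ge2$.

If $\Theta\ge0$ and $\Theta^2$ is a sum of squares of such polynomials, Minkowski's inequality gives the same bound for $\Theta$. Combine it with Hölder's inequality $\|\Theta\|_{L^2}^{2(q-1)}\le\|\Theta\|_{L^1}^{q-2}\|\Theta\|_{L^q}^q$ and let $q\downarrow2$. This standard argument gives $\|\Theta\|_{L^2}\le e^n\|\Theta\|_{L^1}$, and hence

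$$\|\Theta\|_{L^q}\le e^nq^{n/2}\|\Theta\|_{L^1},\qquad q\ge2. \tag{11}$$

**Lemma 5.** Let $m>n$, $\ell>0$, $0<\eta<\frac12$ and $s_0\ge1$. Suppose that Assumption 1 and property $G((1-2\eta)\ell,s_0,\Lambda)$ hold. Then, for $\kappa^2=W_{m+1}(e^\ell-1)$,

$$-2\ln\Pr(\mathcal M_\kappa)\ge(1-\eta)\Lambda-\ln(2\pi n)-3n-n\ln s_0-2n\ln(1/\eta). \tag{12}$$

*Proof.* Put $S=W_m\hat\Sigma$, $R=(W_m/W_{m+1})^{1/2}(d-\hat\mu)$, $h=R^\top S^{-1}R$ and $\tau=e^\ell-1$. Almost surely $S\succ0$, and then $\mathcal M_\kappa=\{h>\tau\}$. Draw $b\sim\mathcal N(0,I_n)$ independently of the data and set $a=S^{-1/2}b$. We bound from both sides the probability of

$$E=\big\{(a^\top R)^2>(1-\eta)\tau\,a^\top Sa,\quad a^\top Sa\le n/s_0\big\}.$$

*Conditioning on the data.* We have $a^\top Sa=\|b\|^2$ and, after a rotation of $b$, $a^\top R=\sqrt h\,b_1$. For $n\ge2$, the variable $1-b_1^2/\|b\|^2$ has the law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Thus

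$$\Pr\big(b_1^2\ge(1-\eta)\|b\|^2\big)\ge\frac{\Gamma(n/2)\,\eta^{(n-1)/2}}{\sqrt\pi\,\Gamma((n+1)/2)}\ge\sqrt{\frac2{\pi n}}\,\eta^{(n-1)/2}.$$

The last bound also holds for $n=1$. By scaling, $\Pr(\|b\|^2\le n/s_0)\ge s_0^{-n/2}\Pr(\|b\|^2\le n)\ge\frac12s_0^{-n/2}$. The norm and the direction of $b$ are independent, so

$$\Pr(E)\ge\Pr(h>\tau)\,(2\pi n)^{-1/2}\,\eta^{(n-1)/2}s_0^{-n/2}. \tag{13}$$

*Conditioning on the direction.* Given the data, $a$ has the density $(2\pi)^{-n/2}\Theta\,e^{-a^\top Sa/2}$, where $\Theta=\sqrt{\det S}$. For fixed $a\ne0$, let $P_a$ be the law of the data reweighted by $e^{-a^\top Sa/2}$ and normalized. This law is Gaussian. By Bayes' rule, the conditional law of the data given $a$ is $P_a$ reweighted by $\Theta$.

By (5) and the Cauchy–Binet formula, $\Theta^2$ is a sum of squares of polynomials of degree at most $n$ in the data. Hölder's inequality and (11), applied under $P_a$ with $q=1/\eta$, give

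$$\Pr(E\mid a)\le e^n\eta^{-n/2}P_a(E)^{1-\eta}. \tag{14}$$

To bound $P_a(E)$, apply Section III-A to $Y_k=a^\top d_k$. Then $Q_m=a^\top Sa$ and $R_{m+1}=a^\top R$. Put $\tau'=(1-\eta)\tau$ and $v=e^{(1-2\eta)\ell}-1$. By convexity, $v\le(1-2\eta)\tau\le(1-\eta)\tau'$. There are two cases.

If $v_{m+1}(s_0)\ge v$, then Markov's inequality and property $G$ give

$$P_a(Q_m\le n/s_0)\le e^{n/2}\,\mathbb E_{P_a}e^{-(s_0-1)Q_m/2}=e^{n/2}\Big(\frac{D_m(1)}{D_m(s_0)}\Big)^{1/2}\le e^{(n-\Lambda)/2}.$$

Otherwise, there is $s>s_0$ with $v_{m+1}(s)=v$. Lemma 1(ii) and property $G$ give

$$\begin{aligned}P_a(R_{m+1}^2>\tau'Q_m)&\le\mathbb E_{P_a}\exp\Big(\frac{s-1}2\Big(\frac{R_{m+1}^2}{\tau'}-Q_m\Big)\Big)\\&=\Big(\frac{D_m(1)}{D_m(s)}\Big)^{1/2}\Big(1-\frac{(s-1)v}{s\tau'}\Big)^{-1/2}\le\eta^{-1/2}e^{-\Lambda/2}.\end{aligned}$$

In both cases $P_a(E)\le e^{n/2}\eta^{-1/2}e^{-\Lambda/2}$. Averaging (14) over $a$ yields

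$$\Pr(E)\le e^{3n/2}\eta^{-(n+1)/2}e^{-(1-\eta)\Lambda/2}.$$

Comparison with (13) proves (12). ∎

**Theorem 1.** Let Assumption 1 hold and let $0<\epsilon<1$.

(a) *Ordinary sample moments.* Let $\lambda=1$, $m>2n+4$ and $\alpha=1-(2n+4)/m$. For $\rho>0$ and $\kappa^2=(m+1)(e^{\rho^2/m}-1)$,

$$\Pr(\mathcal M_\kappa)\le\exp\Big(-\tfrac12\rho\big(\alpha\rho-5(n+1)\big)\Big).$$

In particular, $\Pr(\mathcal M_\kappa)\le\epsilon$ for $\rho=\sqrt{2\ln(1/\epsilon)/\alpha}+5(n+1)/\alpha$.

(b) *Exponential forgetting.* Let $\lambda=e^{-\gamma}\in[\frac12,1)$, $\rho\ge5\sqrt n$ and $\gamma m\ge20\rho^2+2\ln(8/\gamma)$. For $\kappa^2=(e^{\gamma\rho^2}-1)/(1-\lambda)$,

$$\Pr(\mathcal M_\kappa)\le\exp\Big(-\tfrac12(\rho-5\sqrt n)^2\Big).$$

In particular, $\Pr(\mathcal M_\kappa)\le\epsilon$ for $\rho=\sqrt{2\ln(1/\epsilon)}+5\sqrt n$.

*Proof.* Put $y=\rho/\sqrt n$ and $\eta=y^{-2}$. We use $\ln(2\pi n)\le1.84n$.

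(a) The bound is trivial unless $\rho>5(n+1)$, in which case $y\ge10$. Take $\ell=\rho^2/m$ and apply Lemma 4(a) with $\xi=(1-2\eta)\ell$. Then $\ln s_0=\Delta\le2\rho^2/m+\pi\rho$ and

$$(1-\eta)\Lambda\ge\rho^2-3n-\rho^2/m-\tfrac32\Delta.$$

Lemma 5 gives

$$-2\ln\Pr(\mathcal M_\kappa)\ge\alpha\rho^2-\pi(n+\tfrac32)\rho-n(8+4\ln y).$$

For $y\ge10$ we have $8+4\ln y\le1.73y\le1.73\rho$. It remains to note that $\pi(n+\frac32)+1.73n\le5(n+1)$.

(b) Take $\ell=\gamma\rho^2$ and $s_0=1/\eta$, and apply Lemma 4(b) with $\xi=(1-2\eta)\ell$. Then $(1-\eta)\Lambda\ge\rho^2-4n-2\ln(1/\eta)$. The hypotheses imply $m>n$, and $W_{m+1}\le1/(1-\lambda)$. Lemma 5 therefore gives

$$-2\ln\Pr(\mathcal M_\kappa)\ge\rho^2-7n-\ln(2\pi n)-(3n+2)\ln(\rho^2/n). \tag{15}$$

The right side is at least $n(y^2-8.84-10\ln y)$. This is at least $n(y-5)^2$, because $10y-10\ln y$ increases for $y\ge5$ and exceeds $33.9$ at $y=5$. ∎

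In part (a), $\kappa$ is of order $\rho$ once $m\ge\rho^2$, and $\kappa/\rho\to1$ as $m/\rho^2\to\infty$. In part (b), the choice $\gamma=\rho^{-2}$ with $m\ge21\rho^4$ gives $\kappa\le1.4\rho$.

The ellipsoid does not gain its validity from an inflated covariance. Indeed, $\mathbb E\hat\Sigma\preceq\operatorname{Cov}(d)$ for every stationary sequence. Since the bounds are uniform, they also hold for arbitrary mixtures of stationary Gaussian laws.

When a face has a known normal, only its offset is uncertain. For this case we can give much better constants.

**Proposition 1.** Let Assumption 1 hold with $n=1$, $\lambda=1$ and $m\ge2$. For $U>1$ and $\kappa^2=(m+1)(e^{U/(m-1)}-1)$,

$$\Pr(\mathcal M_\kappa)\le(U+1)\,e^{1-U/2}.$$

*Proof.* Take $Y_k=d_k$, $\tau=\kappa^2/(m+1)$ and $\xi=(U-1)/(m-1)$. Choose $s$ with $v_{m+1}(s)=e^\xi-1$. By convexity, this value is at most $(1-1/U)\tau$. Markov's inequality and Lemma 1(ii) with $\theta=s/\tau$ give

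$$\Pr(R_{m+1}^2>\tau Q_m)\le\sqrt{U/D_m(s)}.$$

Let $t_0=1+\lfloor(m-1)/U\rfloor$, so that $t_0(U+1)\ge m$ and $\xi(t_0-1)\le1$. By Lemma 1(iv),

$$D_m(s)\ge\prod_{t=t_0+1}^m\frac{t-1}tf_t(s)\ge\frac{t_0}m\,e^{\xi(m-t_0)}\ge\frac{e^{U-2}}{U+1}.\qquad∎$$

### C. Tightness

The hardest sequences for the dimension term are smooth signals sampled at a high rate.

**Theorem 2.** Let $m>n$ and $0<\epsilon<1$. Suppose that $\Pr(\mathcal M_\kappa)\le\epsilon$ for every sequence satisfying Assumption 1.

(a) If $\lambda=1$ and $\kappa^2=(m+1)(e^{\rho^2/m}-1)$, then $\kappa\ge\rho\ge n$. If $n\ge2$, then also $\rho\ge\sqrt{2\ln(1/\epsilon)}$.

(b) If (2) is formed with any fixed nonnegative weights of positive sum, then $\kappa\ge\frac12e^{2n/\sqrt m}-1$.

*Proof.* Let $X(t)\in\mathbb R^n$ have independent centered Gaussian coordinates with autocovariance $e^{-t^2/2}$, and put $d_k=X(\delta k)$. The paths are smooth. The matrix $A$ with columns $X^{(j)}(0)/j!$, $j=1,\dots,n$, has a density and is almost surely invertible. By Taylor's theorem, as $\delta\to0$,

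$$\operatorname{diag}(\delta^{-1},\dots,\delta^{-n})\,A^{-1}(d_k-X(0))\to(k,k^2,\dots,k^n)^\top\quad\text{almost surely.}$$

The event $\mathcal M_\kappa$ is open and invariant under invertible affine maps. If the limit sequence belonged to it, its probability would tend to $1$. So the limit sequence lies outside $\mathcal M_\kappa$.

(a) For the limit sequence, let $S_t$ be the centered scatter matrix of the first $t$ terms. Its determinant is the product of the squared norms of the monic orthogonal polynomials of degrees $1,\dots,n$ on $\{1,\dots,t\}$. The squared norm in degree $j$ is a constant depending only on $j$, multiplied by $\prod_{i=-j}^j(t+i)$ [22, §2.8].

With $h$ as in Lemma 5, we have $1+h=\det S_{m+1}/\det S_m$. Using $\ln(x'/x)\ge2(x'-x)/(x'+x)$ for $x'\ge x>0$, we get

$$\frac{\rho^2}m\ge\ln(1+h)=\sum_{j=1}^n\ln\frac{m+1+j}{m-j}\ge\frac{n(n+2)}{m+1/2}\ge\frac{n^2}m.$$

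For independent nondegenerate samples, $1/(1+h)$ has the law $\mathrm{Beta}(\frac{m-n}2,\frac n2)$ [23]. If $n\ge2$, its distribution function at $x$ is at least $x^{(m-n)/2}$. Hence $\epsilon\ge e^{-\rho^2/2}$. The inequality $\kappa\ge\rho$ follows from $e^x-1\ge x$.

(b) We use the Chebyshev polynomial $T_n$, as in optimal extrapolation [24]. Up to an additive constant, $T_n\big(\frac{2k-m-1}{m-1}\big)$ is a linear functional of the limit sequence. It lies in $[-1,1]$ for $1\le k\le m$. Its weighted mean and standard deviation are therefore at most $1$. At $k=m+1$ its value is

$$T_n\Big(\frac{m+1}{m-1}\Big)\ge\frac12\Big(\frac{\sqrt m+1}{\sqrt m-1}\Big)^n\ge\frac12e^{2n/\sqrt m},$$

and this value can be at most $1+\kappa$. ∎

For fixed $\epsilon$, the sample size $O(n^2)$ of Theorem 1(b) is thus optimal among such ellipsoids up to a factor $\ln^2n$. These lower bounds concern ellipsoids of the form (2) and (4). They do not exclude better methods of another form.

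### D. Guarantees for the planner

Call a radius *valid at level* $\epsilon'$ if Theorem 1 or Proposition 1 gives $\Pr(\mathcal M_\kappa)\le\epsilon'$.

**Theorem 3.** Let Assumption 1 hold, and let each $\kappa^t_{ij}$ be valid at level $\epsilon^t_{ij}$.

(a) If $\sum\epsilon^t_{ij}\le\epsilon$, then with probability at least $1-\epsilon$ every feasible point of (3) is safe.

(b) Let $\sum\epsilon^t_{ij}\le\epsilon\beta$, and let a feasible plan be selected from the observations whenever one exists. With probability at least $1-\beta$ over the observations, the conditional probability that a plan is selected and is unsafe is at most $\epsilon$.

(c) Suppose that (3) is solved again at every time $k=1,2,\dots$ and its first input is applied. Suppose that Assumption 1 holds at each time, and that the levels for the first step sum to at most $\epsilon/(k(k+1))$. With probability at least $1-\epsilon$, every step planned by a feasible instance ends in a safe state.

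*Proof.* In a feasible point, each pair $(t,j)$ has a face $i$ with $z^t_{ij}=0$. Outside the miss event of this face,

$$d^\top\tilde x_t\ge\hat\mu^\top\tilde x_t-\kappa\|\hat\Sigma^{1/2}\tilde x_t\|\ge0.$$

This holds however $\tilde x_t$ and $i$ depend on the data. Boole's inequality gives (a). It also gives (c), since $\sum_k1/(k(k+1))=1$. For (b), apply Markov's inequality to the conditional probability of the union of the miss events. ∎

For independent samples, part (b) is a guarantee of the type proved in [3]. The theorem does not assert that (3) is feasible.

Uniformity over directions also covers learned predictors. Stack each value of a stationary Gaussian stream with $L$ earlier values, which gives a stationary sequence of dimension $n(L+1)$. For any regression matrix $\hat B$, even one fitted to the same samples, use the directions $(a,-\hat B^\top a)$ in (4). Theorem 1 then bounds the next regression residual by the ellipsoid of the past residuals. The autoregressive model need not be correct.

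**Example 1.** Consider the scalar problem of [3, Example 1], which is to minimize $x$ subject to $\Pr(x\ge d)\ge0.95$. Take the smooth stream from the proof of Theorem 2. As $\delta\to0$,

$$\frac{d-\hat\mu}{\hat\Sigma^{1/2}}\to\pm\sqrt{\frac{3(m+1)}{m-1}},$$

with both signs equally likely. Any margin below $\sqrt3$ sample standard deviations is then violated with probability tending to $1/2$, however large $m$ is. This includes, for large $m$, any margin that converges to $\Psi^{-1}(0.95)\approx1.645$. Margins calibrated for independent samples can therefore fail badly under dependence.

Stationarity alone is not enough for our result either. Take a non-Gaussian sequence that is zero except for one spike in every period of length $m+1$, with a uniformly random phase. It has miss probability at least $1/(m+1)$ for every $\kappa$.

## IV. CASE STUDY

We evaluate the bounds for a problem of the size considered in [3], with one rectangular vehicle and a horizon $N=10$. We demand a joint risk of $\epsilon=10^{-6}$. The numbers below come from the formulas, not from simulations. With known Gaussian moments and a uniform allocation over the 40 face constraints, the multiplier would be $\Psi^{-1}(1-2.5\cdot10^{-8})\approx5.45$.

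Suppose first that the orientation of the vehicle is known. Its faces are determined by two scalar forecast errors per time step, which we assume to be stationary Gaussian. This gives 20 miss events, each at level $5\cdot10^{-8}$. Proposition 1 applies with $U=43.3$, and $m=200$ samples per lead time give $\kappa\approx6.99$. This multiplier is 28% larger than the one for known moments, and it is valid for every autocorrelation. A distribution-free prediction bound at the joint level would need about $10^6$ samples, even for independent data.

Suppose next that all $n=3$ coefficients of each face are uncertain and satisfy Assumption 1. Theorem 1(a), with $m=2000$ and $\rho=21.8$, gives $\kappa\approx23.2$. With forgetting, the bound (15) admits $\rho^2=98$. For $\gamma=10^{-3}$ it gives $\kappa\approx10.2$, but it requires about $2\cdot10^6$ samples. The ellipsoid with known moments has radius about $6.2$. Thus the constants for $n>1$ are still large.

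## V. CONCLUSIONS

For stationary Gaussian obstacle data, a planner can be certified from one stream, although the sample moments may be far from the true ones. Unknown dependence leaves the leading term of the radius in the risk level unchanged. Its cost lies in the dimension: ordinary sample moments need a radius linear in $n$, and forgetting restores the square root at a sample size quadratic in $n$. Sharper constants for $n>1$, recursive feasibility, and obstacles that react to the robot remain open.
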